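# The complexity of local minimization in generalized Order-Value Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized order-value function is a nonnegative combination of the sorted values of $m$ functions. We study the problem of finding a local minimizer that is no worse than a given point. The functions are affine, the domain is a polytope, and the constant terms may be perturbed within a given tolerance. Let $q$ be the position of the last nonzero coefficient and $p$ that of the preceding one, with $p=0$ if there is none. We prove that the problem is solvable in polynomial time if $p$ is bounded. If $q$ and $m-q$ are at least a fixed positive power of $m$, we prove that it is PLS-complete when $p$ is also at least such a power. Under the same condition, it is not polynomial when $p\to\infty$, unless local search for Boolean circuits takes subexponential time. In particular, the problem is polynomial for the median of an odd number of functions and PLS-complete for the median of an even number.

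**Keywords:** Order-value optimization, local minimizers, Value-at-Risk, trimmed means, computational complexity.

## 1 Introduction

Let $f_1,\dots,f_m$ be real functions on a set $\Omega\subset\mathbb R^n$, and let $f_{(1)}(x)\le\dots\le f_{(m)}(x)$ be their sorted values. A nonzero vector $a\ge0$ defines the *generalized order-value function*

$$f(x)=\sum_{j=1}^m a_jf_{(j)}(x).\tag{1}$$

We denote by $q$ the largest index with $a_q>0$, and by $p$ the largest index $p<q$ with $a_p>0$. If there is no such index, we set $p=0$. The $m-q$ largest values have no weight in (1), which is how outliers or extreme scenarios are disregarded.

The case $p=0$ is the Order-Value Optimization (OVO) problem of Andreani, Dunder and Martínez [4, 5]. It includes the minimization of the Value-at-Risk (VaR) over equally likely scenarios. Other choices of $a$ give interpolated quantiles, trimmed means and the sum of the $q$ smallest values. See [6, 8, 13].

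In [5], OVO was written as a smooth problem with equilibrium constraints. For $\Omega=\mathbb R^n$, local minimizers of OVO were shown to give KKT points of that problem. The authors reported that the abundance of local minimizers was the main practical obstacle, and proposed to exploit the relation between OVO and minimax. This raises two questions. Can a true local minimizer be obtained by solving a small number of minimax problems? If so, for which ways of discarding outliers is this possible?

Global minimization of VaR is studied in [15]. The local methods of [3, 4] aim at conditions that are weaker than local minimality, and the complexity bounds of [3] grow with a power of the inverse tolerance. The lifted formulation of chance constraints in [12], like that of [5], can have local minimizers that do not correspond to local minimizers of the original problem. The closest algorithmic result that we know is due to Matoušek [14]. He showed that, in a nondegenerate LP-type problem, every basis with $k$ violated constraints is a neighbor of one with $k-1$. For $p=0$, his argument can be used to produce some local minimizer, but it gives no control of the objective value.

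We answer both questions for affine functions on a polytope. We require the local minimizer to be no worse than a starting point, as the output of any descent method would be. We also allow a tiny perturbation of the constant terms, to remove degeneracy. If $q$ and $m-q$ grow at least like a power of $m$, the complexity is governed by $p$, whatever the sizes of the coefficients. Table 1 gives some consequences. PLS is the class of local search problems introduced in [10], and a polynomial algorithm for a PLS-complete problem would solve all of them.

| Objective | $p$ | Complexity |
|---|---|---|
| One order value (OVO, VaR); median with $m$ odd | $0$ | polynomial |
| One order value plus the minimum | $1$ | polynomial |
| Quantile interpolated between two order values; median with $m$ even | $q-1$ | PLS-complete |
| Trimmed mean; sum of the $q$ smallest values | $q-1$ | PLS-complete |
| Sum of two VaR terms at different fixed levels | proportional to $m$ | PLS-complete |

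Table 1. Local minimization when $q/m$ tends to a limit in $(0,1)$.

The computational problem is defined in Section 2. In Section 3 we give the algorithm, which also applies to convex functions under a regularity condition. In Section 4 we prove the hardness result. The classification is completed in Section 5, and Section 6 contains final remarks.

We write $I=\{1,\dots,m\}$, $[t]_+=\max\{t,0\}$, $S+j=S\cup\{j\}$ and $S-j=S\setminus\{j\}$. The norm is Euclidean and $\#S$ is the cardinality of $S$. "Size" means binary encoding length. Standard size bounds for linear systems and linear programs [16] are used freely.

## 2 The local minimization problem

A permutation $\pi$ of $I$ is a *sorting at $x$* if $f_{\pi(1)}(x)\le\dots\le f_{\pi(m)}(x)$. For every permutation $\pi$, define

$$\Psi_\pi(x)=\sum_{j=1}^m a_j\max\{f_{\pi(1)}(x),\dots,f_{\pi(j)}(x)\}.\tag{2}$$

**Lemma 2.1.** *We have $\Psi_\pi\ge f$, with equality at $x$ if $\pi$ is a sorting at $x$. If $\Omega$ and the $f_i$ are convex and $x$ is a local minimizer of $f$ on $\Omega$, then $x$ minimizes $\Psi_\pi$ on $\Omega$ for every sorting $\pi$ at $x$.*

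*Proof.* The maximum of any $j$ of the values is at least $f_{(j)}$, with equality for the $j$ smallest. This proves the first claim. It follows that $x$ is a local minimizer of the convex function $\Psi_\pi$, and hence a global one. □

Fix a sequence $\mathbf a=(a^{(m)})$ of nonzero vectors $a^{(m)}\in\mathbb Q^m_+$, computable in time polynomial in $m$. Let $p(m)$ and $q(m)$ be the corresponding indices. For $b\in\mathbb R^m$, let $f^b$ be the function (1) formed with the functions $f_i+b_i$.

**Problem LOCAL($\mathbf a$).** The input consists of a rational polytope $\Omega\subset\mathbb R^n$ given by inequalities, rational affine functions $f_1,\dots,f_m$, a rational point $x^0\in\Omega$ and a rational $\beta>0$. Find a rational $b\in[0,\beta]^m$ and a rational local minimizer $x$ of $f^b$ on $\Omega$ such that $f^b(x)\le f^b(x^0)$.

The dimension $n$ is part of the input, and $\beta$ may be exponentially small. The next result shows why some perturbation must be allowed. It adapts the homogeneity argument used for quadratic programming in [1].

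**Proposition 2.1.** *Without perturbation, finding a local minimizer of an order-value function ($p=0$) of affine functions on a polytope is NP-hard.*

*Proof.* Take a 3-SAT formula in $N$ variables, and represent the literals of variable $i$ by $x_i$ and $t-x_i$. Define $\Omega$ by $0\le x_i\le t\le1$ and by requiring the literals of each clause to have sum at least $t$. Subtract $t/4$ from the $2N$ literals. The $N$-th smallest of the resulting functions is

$$f(x,t)=\max_i\min\{x_i,t-x_i\}-t/4.$$

If the formula is satisfiable, then $f=-t/4$ on a segment issuing from the origin. So the origin is not a local minimizer.

If it is not satisfiable, the maximum above is at least $t/3$ on $\Omega$. Otherwise every clause would have a literal larger than $2t/3$, and rounding $x/t$ would satisfy the formula. Thus $f\ge t/12$ and, by homogeneity, the origin is the only local minimizer. Any local minimizer therefore decides satisfiability. □

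## 3 An algorithm based on convex subproblems

In this section $\Omega$ is nonempty, compact and convex, and the $f_i$ are convex and continuous.

Let $E$ be the set of sequences $e=(e_1,\dots,e_p)$ of distinct indices. If $p=0$, its only element is the empty sequence. We also regard $e$ as a set. Define

$$c_e(x)=\sum_{j=1}^p a_j\max\{f_{e_1}(x),\dots,f_{e_j}(x)\},\qquad c_*(x)=\sum_{j=1}^pa_jf_{(j)}(x).$$

Then $c_e(x)\ge c_*(x)$ term by term, with equality if $e$ lists the $p$ smallest values in order. For $S\subset I$ with $e\cup S\neq\emptyset$, the *subproblem* $(e,S)$ consists in finding the least-norm minimizer $x(e,S)$ on $\Omega$ of

$$F_{e,S}(x)=c_e(x)+a_q\max_{i\in e\cup S}f_i(x).$$

For $p=0$ this is an ordinary minimax problem. With $x=x(e,S)$, put

$$z(e,S)=\max_{i\in e\cup S}f_i(x),\qquad A(e,S)=\{i\in I\mid f_i(x)\le z(e,S)\},$$

$$\kappa(e,S)=(F_{e,S}(x),\|x\|),\qquad \omega(S)=\min_{e\in E}\kappa(e,S).$$

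Pairs of numbers are compared lexicographically. Thus $\kappa(e,S)$ is the minimum of $(F_{e,S}(\cdot),\|\cdot\|)$ on $\Omega$. This minimum is attained only at $x(e,S)$, and it does not decrease when $S$ grows.

We say that the data are *regular* if, for every subproblem,

$$f_j(x(e,S))\ne z(e,S)\quad\text{for all } j\notin e\cup S.\tag{3}$$

Given $T\subset I$, we say that $(e,S)$ is *acceptable for $T$* if $e\cup S\ne\emptyset$ and

$$\#A(e,S)\ge q,\qquad c_e(x(e,S))=c_*(x(e,S)),\qquad\kappa(e,S)\le\omega(T).\tag{4}$$

The algorithm maintains a working set $T$ and a subset $H$ of indices that will never leave it.

**Algorithm 3.1.** Let $T$ consist of the indices of $q$ smallest values at $x^0$, and set $H=\emptyset$.

*Step 1.* Choose $j\in T\setminus H$. If no pair $(e,H+j)$ is acceptable for $T$, replace $H$ by $H+j$ and repeat Step 1.

*Step 2.* Choose $e$ such that $(e,H+j)$ is acceptable for $T$, and let $A=A(e,H+j)$. Put $T'=A-j$ if $\#A>q$, and $T'=A$ otherwise.

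*Step 3.* If $\omega(T')=\kappa(e,H+j)$, return $x(e,H+j)$. Otherwise replace $T$ by $T'$ and go to Step 1.

The following lemma shows that the algorithm is well defined and never needs to undo a decision about $H$.

**Lemma 3.1.** *Assume that the data are regular and $q\ge2p$. Whenever Step 1 begins, $H$ is a proper subset of $T$, $\#T\ge q$, and no pair $(e,H)$ is acceptable for $T$. Moreover, in Step 2,*

$$\omega(T')\le\kappa(e,H+j)\le\omega(T),\tag{5}$$

*and the first inequality is strict if $\#A>q$.*

*Proof.* First, no pair $(e,\emptyset)$ is acceptable. For $p=0$ this holds by definition. Let $p\ge1$ and $\#A(e,\emptyset)\ge q$. By (3), at least $q-p\ge p$ values at $x=x(e,\emptyset)$ are strictly below $\max_{i\in e}f_i(x)$. Since $a_p>0$, this gives $c_e(x)>c_*(x)$.

Next, if $\#T\ge q$, some pair $(e,T)$ is acceptable for $T$. Choose $e$ attaining $\omega(T)$, and let $e'$ list the $p$ smallest values at $x=x(e,T)$. These values do not exceed $z(e,T)$, so

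$$F_{e',T}(x)\le F_{e,T}(x)-[c_e(x)-c_*(x)].$$

The choice of $e$ forces $c_e(x)=c_*(x)$. The other conditions in (4) are clear. Thus $H\neq T$ follows from the other invariants.

Assume now that the invariants hold and that Step 2 is reached. Put $x=x(e,H+j)$. The second inequality in (5) is part of (4). Since $e\cup T'\subset A$,

$$\omega(T')\le\kappa(e,T')\le(F_{e,T'}(x),\|x\|)\le\kappa(e,H+j).$$

Suppose that $\#A>q$ and that equality holds throughout. Then $x(e,T')=x$ and $z(e,T')=z(e,H+j)$. We have $j\notin e$, since otherwise $(e,H)$ and $(e,H+j)$ would be the same subproblem and $(e,H)$ would be acceptable. Also $j\notin T'$. Applying (3) to $(e,T')$, we get $f_j(x)<z(e,H+j)$.

Hence $e\cup H\ne\emptyset$, and $F_{e,H}=F_{e,H+j}$ near $x$. By convexity, $x$ minimizes $F_{e,H}$. The two convex solution sets agree near $x$, so $x$ is the least-norm element of both. Therefore $(e,H)$ is acceptable for $T$, a contradiction.

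Finally, Step 1 preserves the invariants by its test. Step 3 preserves them because $H\subset T'$, $\#T'\ge q$ and $\omega(T')\le\omega(T)$. □

**Theorem 3.1.** *Assume that $\Omega$ is compact and convex, the $f_i$ are convex and continuous, and the data are regular. Given $x^0\in\Omega$, a local minimizer $x$ of $f$ with $f(x)\le f(x^0)$ can be found by solving at most $5m^{2p+1}$ subproblems.*

*Proof.* If $q<2p$, solve the at most $m^q$ subproblems $(e,S)$ with $e\subset S$ and $\#S=q$. Their objectives are the functions (2), so the best solution is a global minimizer.

Let $q\ge2p$ and apply Algorithm 3.1. The set $H$ grows at most $m$ times. If $e$ and $j$ are used in Step 2 and the algorithm continues, then $\omega(T')<\kappa(e,H+j)$. Afterwards $\omega(T)$ cannot increase and $\kappa(e,H+j)$ cannot decrease. So the same $e$ and $j$ are never used together in Step 2 again.

Step 1 is therefore executed at most $m+m^{p+1}$ times. Each execution, together with the steps that follow it, needs at most $2m^p$ subproblems. The initial value of $\omega(T)$ needs at most $m^p$. This gives the bound.

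Let $x=x(e,H+j)$ be returned. By Lemma 3.1, $T'=A$ has exactly $q$ elements. All values at $x$ with indices outside $A$ are strictly larger than those with indices in $A$. Hence $A$ indexes the $q$ smallest values at every nearby $x'\in\Omega$. If $e'$ lists the $p$ smallest values at $x'$, the stopping test gives

$$f(x')=F_{e',A}(x')\ge F_{e,H+j}(x)\ge f(x).$$

So $x$ is a local minimizer. The first component of the initial $\omega(T)$ is at most $f(x^0)$, and (5) gives $f(x)\le f(x^0)$. □

Regularity can be enforced by a perturbation of the form

$$b=(\xi,\xi^2,\dots,\xi^m).\tag{6}$$

We use the following consequence of Cauchy's root bound. If a family of nonzero rational polynomials has polynomially bounded degrees and coefficient sizes, one can compute $\xi\in(0,\min\{\beta,1\})$, of polynomial size, that is smaller than all their positive roots.

**Theorem 3.2.** *LOCAL($\mathbf a$) can be solved in time $m^{2p(m)}$ times a polynomial in the size of the input.*

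*Proof.* With the perturbation (6), the minimization of $F_{e,S}$ is a linear program with one auxiliary variable for each maximum. Its right-hand side involves only the $b_i$ with $i\in e\cup S$.

A solution whose $x$-component has least norm lies in the relative interior of some face of the optimal set. Hence $x(e,S)$ is the least-norm point in the projection of the affine hull of that face. It is therefore given by an affine function of $(b_i)_{i\in e\cup S}$. This function belongs to a finite family that does not depend on $b$ and has coefficients of polynomial size.

For $j\notin e\cup S$, the number $f_j(x(e,S))+b_j-z(e,S)$ is thus the value at $\xi$ of a polynomial with coefficients of polynomial size, in which $\xi^j$ has coefficient $1$. A suitable $\xi$ makes the data regular. Each subproblem then requires one linear program and one convex quadratic program, and both are solvable in polynomial time [11, 16]. The result follows from Theorem 3.1. □

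## 4 The effect of a second order value

We reduce from the problem FLIP, which is PLS-complete [10]. A Boolean circuit computes a function $h:\{0,1\}^\nu\to\mathbb N$, and one must find a string whose value cannot be decreased by changing one bit. We call such a string *terminal*.

Fix $N\ge1$. After adding dummy bits, divide each string into $N$ blocks of length $\lceil\nu/N\rceil$. Each block is a symbol from an alphabet of size $M=2^{\lceil\nu/N\rceil}$. We may assume that $h$ is injective, by appending the string to the value as its least significant bits. Terminal strings of the modified instance solve the original one.

For a nonterminal $v=(v_1,\dots,v_N)$, let $v^+$ be obtained by changing the first bit that decreases $h$. It differs from $v$ in one block, denoted by $j(v)$.

The construction stores $R\ge2$ copies of $v$ and updates them one at a time. At each stage, one function is raised slightly to mark it as the next to be discarded. The second nonzero coefficient will prevent any other function from being discarded in its place.

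**The polytope.** A *type* is a tuple $\tau=(j,\alpha,\alpha',k)$, where $1\le j\le N$, $\alpha\ne\alpha'$ are symbols and $1\le k\le R$. It accepts the nonterminal strings with $j(v)=j$, $v_j=\alpha$ and $v_j^+=\alpha'$. We call $j$ its active block. An additional *terminal type*, without an active block, accepts the terminal strings.

Represent a string by variables $w_{i\sigma}\ge0$ with $\sum_\sigma w_{i\sigma}=1$, where $w_{i\sigma}=1$ means $v_i=\sigma$. For each type, take a circuit with these inputs that computes $h$ and tests acceptance. Give every gate a variable in $[0,1]$. Impose $g=1-g_1$ for a NOT gate, and

$$g\le g_1,\qquad g\le g_2,\qquad g\ge g_1+g_2-1$$

for an AND gate. Set the acceptance output equal to $1$. For a nonterminal type, also impose $w_{j\alpha}=1$.

This defines a polytope $P_\tau$. Integral inputs force all gates to their correct values. So the points of $P_\tau$ with integral $w$ are vertices, and they correspond to the accepted strings. At these points $h$ is given by a linear function of the output gates, which we also denote by $h$.

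Omit the empty polytopes and, as in disjunctive programming [7], define

$$Y=\Big\{(\lambda_\tau,y_\tau)_\tau\ \Big|\ \lambda\ge0,\ \sum_\tau\lambda_\tau=1,\ y_\tau\in\lambda_\tau P_\tau\Big\}.$$

Its inequalities are obtained by homogenizing those of the $P_\tau$. The vertices of $Y$ are the vertices of the $P_\tau$, each with $\lambda_\tau=1$. Affine functions given separately on the $P_\tau$ extend, by homogenization, to one linear function on $Y$.

A vertex with integral $w$ is called a *state*. Each nonterminal string $v$ has the states $(v,1),\dots,(v,R)$, and each terminal string has one terminal state. Define the cost by $c=(R+1)h-k$ on a type $(j,\alpha,\alpha',k)$, and by $c=(R+1)h$ on the terminal type. The states have distinct integer costs.

The *successor* of $(v,k)$ is $(v,k+1)$ if $k<R$. For $k=R$ it is $(v^+,1)$, or the terminal state of $v^+$. In every case the successor has smaller cost.

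**Residuals and marks.** A *label* is a triple $\rho=(i,l,\sigma)$ consisting of a block $i$, a copy $l\in\{1,\dots,R\}$ and a symbol $\sigma$. On a type for which $i$ is not active, put $r_\rho=1-w_{i\sigma}$. On a type $(j,\alpha,\alpha',k)$, put

$$r_{(j,l,\sigma)}=\begin{cases}0&\text{if }\sigma=\alpha'\text{ and }l\le k,\\ 0&\text{if }\sigma=\alpha\text{ and }l\ge k,\\ 1&\text{otherwise.}\end{cases}\tag{7}$$

The *marked label* of this type is $(j,k,\alpha)$. The terminal type has none. On each type, put $t_\rho=1$ for the marked label and $t_\rho=0$ for the others. All the functions $r_\rho$ and $t_\rho$ map $Y$ into $[0,1]$.

For a vertex $s$ and a set $S$ of labels, write

$$Z(s)=\{\rho\mid r_\rho(s)=0\},\qquad Y(S)=\{y\in Y\mid r_\rho(y)=0\ \text{for all }\rho\in S\}.$$

The set $Y(S)$ is a face of $Y$. At a state, every residual is $0$ or $1$. If $s$ is a nonterminal state with marked label $\mu$ and successor $s^+$, then $Z(s)-\mu$ contains exactly one label for each block and copy, and

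$$Z(s)-\mu\subset Z(s^+).\tag{8}$$

**Lemma 4.1.** *Let $s=(v,k)$ have marked label $\mu$. Suppose that $S\subset Z(s)$ contains $\mu$ and at least one label of every block $i\ne j(v)$. Then $s$ is the unique minimizer of $c$ on $Y(S)$.*

*Proof.* For every block $i$, the set $S$ contains a label $(i,l,v_i)$. For $i=j(v)$ this label is $\mu$.

Let $s'$ be a vertex of $Y(S)$. In every block that is not active for its type, we have $w_{iv_i}=1$. The active block is integral by construction. So $s'$ is a state, and its string $v'$ agrees with $v$ outside its active block. By (7), either $v'=v$ or $(v')^+=v$. In the second case $c(s')>c(s)$. In the first case $s'=(v,k')$, and $r_\mu(s')=0$ gives $k'\le k$. Thus $s'=s$ or $c(s')>c(s)$. □

We can now prove the main result of this section. The reduction works for every perturbation in a box, so it does not rely on degeneracy.

**Theorem 4.1.** *Consider a FLIP instance, with $N$ and $M$ as above. Let $a\in\mathbb Q^m_+$ satisfy*

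$$p\ge N,\qquad\min\{q,m-q\}\ge NM(NM+1).\tag{9}$$

*One can construct a polytope $Y$, affine functions $f_1,\dots,f_m$, a point $y^0\in Y$ and $\beta>0$ with the following property. For every $b\in[0,\beta]^m$, every local minimizer $y$ of $f^b$ on $Y$ with $f^b(y)\le f^b(y^0)$ determines a terminal string. The construction takes time polynomial in the sizes of $a$ and of the circuit. The string is recovered from rational $b$ and $y$ in polynomial time.*

*Proof.* Normalize $a$ so that $\sum_ja_j=1$.

**(a) Positions.** There will be one function for each label. We divide the labels into groups and reserve consecutive positions in the sorted order for each group. Some of these positions are called *retained*.

*Case 1: $q-p<NM$.* Take $R=NM+1$. All $NRM$ labels form one group, beginning at position $q-NR+1$. Its first $NR$ positions are retained. They include $p$ and end at $q$.

*Case 2: $q-p\ge NM$.* Take $R=2$. The $NM$ labels of the first copy form a group beginning at position $p-N+1$. Those of the second copy form a group beginning at $q-N+1$. The first $N$ positions of each group are retained, so they end at $p$ and $q$, respectively.

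In both cases the reserved positions are disjoint and, by (9), lie in $I$. Reserved positions that are not retained have coefficient zero. Each unreserved position receives a filler index, which forms a group by itself and has $r=t=0$. We identify labels and fillers with the elements of $I$.

**(b) Constants and functions.** Choose $K\ge\max\{1/a_p,1/a_q\}$ with the following properties.

1. The functions $c,r_i,t_i$ are $K$-Lipschitz, and $c$ varies by at most $K-1$ on $Y$.
2. If some $y\in Y$ has $r_i(y)\le1/K$ for all $i\in S$, then $Y(S)\ne\emptyset$.
3. If $c$ has a unique minimizer $s$ on $Y(S)$, then, for all $y\in Y$,

$$\|y-s\|\le K\Big(\max_{i\in S}r_i(y)+[c(y)-c(s)]_+\Big).\tag{10}$$

One can compute such a $K$, of polynomial size and valid for all $S$. For property 2, note that $\min_Y\max_{i\in S}r_i$ is the value of a linear program of polynomial size. Property 3 is Hoffman's bound [9]: the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. That constant is bounded in terms of the subdeterminants of the constraint matrix.

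Set

$$\eta=\frac1{8K^2},\qquad\Lambda=8K^4,\qquad\beta=\frac{\eta}{10K^2}.$$

Let $o_i$ be the first position of the group of $i$, and define

$$f_i=c+(\Lambda+1)o_i+\Lambda r_i+\eta t_i.$$

Let $y^0$ be any state. Fix $b\in[0,\beta]^m$ and put $u_i=\Lambda r_i+\eta t_i+b_i$. From now on, sortings and the functions (2) refer to $f_i+b_i$.

Since $0\le u_i<\Lambda+1$, every group occupies its reserved positions at every point. Hence there is a constant $C$ such that

$$f^b(y)=C+c(y)+\sum_ja_ju_{\pi(j)}(y)\tag{11}$$

whenever $\pi$ is a sorting at $y$. Let $S_\pi$ be the set of labels in retained positions.

**(c) A local minimizer is close to a state.** Let $y$ be as in the statement, and let $\pi$ be any sorting at $y$. At $y^0$ all retained labels have zero residual, so $f^b(y^0)\le C+c(y^0)+2\eta$. By (11) and property 1, $u_{\pi(p)}(y)$ and $u_{\pi(q)}(y)$ are at most $K^2$. Therefore

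$$r_i(y)\le K^2/\Lambda=\eta\quad\text{for all }i\in S_\pi,\tag{12}$$

and $Y(S_\pi)\ne\emptyset$ by property 2. For $y'\in Y(S_\pi)$ we have $\Psi_\pi(y')\le C+c(y')+2\eta$. Lemma 2.1 and (11) now give

$$c(y)\le c(y')+2\eta\quad\text{for all }y'\in Y(S_\pi).\tag{13}$$

Every vertex of $Y(S_\pi)$ is a state. To see this, note that a nonintegral block has no label with zero residual. In Case 1, a vertex with such a block has at most $NR+1-R<NR$ zero residuals. In Case 2, it has fewer than $N$ zero residuals in a copy that does not contain the marked label of its type. Both conclusions are incompatible with membership in $Y(S_\pi)$.

Fix one sorting, and let $s$ be the minimizer of $c$ on the corresponding face. It is unique because the states have distinct costs, and it can be found by linear programming. We will show that $s$ is terminal.

Put $\delta=\|y-s\|$. By (10), (12) and (13), $\delta\le3K\eta$. So

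$$K\delta\le3/8.\tag{14}$$

Suppose that $s$ is not terminal. Let $\mu$ be its marked label and $s^+$ its successor. We claim that

$$\mu\in S_\pi\subset Z(s)\quad\text{for every sorting }\pi\text{ at }y.\tag{15}$$

By (14), a label outside $Z(s)$ has residual at least $5/8$ at $y$. By (12), it is not retained. If $\mu\notin S_\pi$, then $s^+\in Y(S_\pi)$ by (8). Inequalities (13) and (14) would give

$$c(s)-3/8\le c(y)\le c(s)-1+2\eta,$$

which is impossible. This proves (15).

**(d) A sharper estimate of the distance.** The functions are affine, so there is a permutation $\pi$ that is a sorting at $y+\lambda(s-y)$ for all sufficiently small $\lambda\ge0$. The derivative of (11) along this segment is nonnegative. By (15), $r_{\pi(j)}(s)=0$ whenever $a_j>0$. Thus

$$c(y)-c(s)+\Lambda\sum_ja_jr_{\pi(j)}(y)\le\eta K\delta.$$

It follows that

$$[c(y)-c(s)]_+\le\eta K\delta,\qquad\Lambda r_{\pi(j)}(y)\le2K^2\delta\quad\text{for }j\in\{p,q\}.\tag{16}$$

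Put $\Delta=3K^2\delta+\beta$ and

$$S=\{i\in S_\pi\mid\Lambda r_i(y)\le\Delta\}.$$

If $j\in\{p,q\}$ and $\pi(j)\ne\mu$, then $t_{\pi(j)}(s)=0$, and (16) gives $u_{\pi(j)}(y)\le\Delta$. In that case $\pi(j)$ and all the labels preceding it in its group belong to $S$.

We check the hypotheses of Lemma 4.1. If $\mu$ occupies the last retained position of its group, then $\mu\in S$ by (16). Otherwise it precedes the label in that position, and $\mu\in S$ by the preceding observation.

In Case 1, at least one of $\pi(p),\pi(q)$ differs from $\mu$. So $S$ contains the first $NR-(q-p)$ labels of the group. Since $\#Z(s)=NR+1$, at most $q-p+1<R$ labels of $Z(s)$ are missing from $S$. Hence every block is represented in $S$.

In Case 2, $S$ contains the $N$ retained labels of the group that does not contain $\mu$. These are all the labels of $Z(s)$ in that group, one for each block.

Lemma 4.1 therefore applies. By (10) and (16),

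$$\delta\le K\Big(\frac\Delta\Lambda+\eta K\delta\Big)=\Big(\frac3{8K}+\frac18\Big)\delta+\frac{K\beta}\Lambda.$$

Thus $\delta\le2K\beta/\Lambda$.

**(e) Conclusion.** For $i\in Z(s)-\mu$ we have $r_i(s)=t_i(s)=0$, and so

$$u_i(y)\le(\Lambda+\eta)K\delta+\beta\le5K^2\beta=\eta/2.$$

On the other hand, (14) gives $u_\mu(y)\ge\eta(1-K\delta)\ge5\eta/8$. The group of $\mu$ has as many labels in $Z(s)-\mu$ as it has retained positions, and all of them have smaller values than $\mu$. Hence $\mu$ is not retained, contrary to (15). Therefore $s$ is terminal. □

## 5 The classification

It remains to show that the problem belongs to PLS. This needs an argument, because a point with ties may have exponentially many sortings. After perturbation, two of them suffice to test local minimality.

**Lemma 5.1.** *LOCAL($\mathbf a$) belongs to PLS, in the sense that it reduces in polynomial time to a polynomial local search problem.*

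*Proof.* Use the perturbation (6) and write $u(x)=(f_i(x)+b_i)_{i\in I}$. Given $x\in\Omega$, let $G$ be the smallest face containing $x$. Let $D$ be the image of the direction space of $G$ under the linear part of $u$. Divide $I$ into *tie classes*, on each of which $u_i(x)$ has a common value, and let $V$ be the space of vectors that are constant on each class. We can choose $\xi$ so that

$$D+V=\mathbb R^m\quad\text{for every }x\in\Omega.\tag{17}$$

Indeed, if (17) fails, a nonzero vector $g$ of polynomial size is orthogonal to $D+V$. Since $u(x)\in V$, we have $\sum_ig_i\xi^i+\sum_ig_if_i(x)=0$. The second sum is constant on $G$, so it equals its value at a vertex. A suitable $\xi$ satisfies none of these equations.

The solutions of the local search problem are the permutations $\pi$ with $\min_\Omega\Psi_\pi\le f^b(x^0)$, where $\Psi_\pi$ is formed with the perturbed functions. The cost of $\pi$ is this minimum. Costs have polynomial size, so they can be scaled and rounded to integers without changing their order. A sorting at $x^0$ is an initial solution.

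Given $\pi$, compute a minimizer $x$ of $\Psi_\pi$ and a sorting $\pi_0$ at $x$. If $\pi_0$ has smaller cost, move to it. Otherwise $x$ minimizes $\Psi_{\pi_0}$, and the cost of $\pi$ is $f^b(x)$.

Write $\Psi_{\pi_0}=\psi_{\pi_0}\circ u$. Linear programming duality provides $\lambda\in\partial\psi_{\pi_0}(u(x))$ such that $x$ minimizes $\langle\lambda,u(\cdot)\rangle$ on $\Omega$. This vector is orthogonal to $D$. Its sum over each tie class equals the sum of the coefficients $a_j$ in the positions of that class. By (17), these conditions determine $\lambda$. So the same vector is obtained for every sorting at $x$ whose function (2) is minimized at $x$.

Let $\pi_1$ be a sorting at $x$ that breaks ties by increasing $\lambda_i$. If it has smaller cost, move to it. Otherwise $\lambda\in\partial\psi_{\pi_1}(u(x))$. Apply the subgradient inequality to a small common increase of the last $k$ coordinates of a tie class. It shows that the sum of the $k$ largest $\lambda_i$ in the class is at most the sum of the last $k$ coefficients of the class.

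The total sums over each class agree. Hence summation by parts gives, for $x'\in\Omega$ near $x$,

$$f^b(x')-f^b(x)\ge\langle\lambda,u(x')-u(x)\rangle\ge0.$$

So, when no move is made, $x$ is a local minimizer with $f^b(x)\le f^b(x^0)$. □

**Theorem 5.1.** *Let $\mathbf a$ be a polynomial-time computable sequence of nonzero, nonnegative rational coefficient vectors.*

*(i) If $p(m)$ is bounded, LOCAL($\mathbf a$) is solvable in polynomial time.*

*Assume further that, for some $\theta>0$, $\min\{q(m),m-q(m)\}\ge m^\theta$ for all large $m$.*

*(ii) If $p(m)\ge m^\theta$ for all large $m$, LOCAL($\mathbf a$) is PLS-complete.*

*(iii) If $p(m)\to\infty$ and LOCAL($\mathbf a$) is solvable in polynomial time, then, for every $\gamma>0$, FLIP with $\nu$ input bits is solvable in time $2^{\gamma\nu}$ times a polynomial in the size of the circuit.*

*Proof.* Part (i) follows from Theorem 3.2.

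For (ii), take $N=\nu$ and $M=2$. Condition (9) holds for all $m$ above a polynomial in $\nu$. Theorem 4.1 gives PLS-hardness, and Lemma 5.1 gives membership.

For (iii), fix $N$. Since $p(m)\ge N$ for all large $m$, condition (9) holds for some $m=O(M^{2/\theta})$, where $M\le2^{1+\nu/N}$. The construction and the assumed algorithm take time polynomial in $m$ and the circuit size, with a degree that does not depend on $N$. FLIP is thus solved in time $2^{C\nu/N}$ times a polynomial, where $C$ does not depend on $N$. Take $N\ge C/\gamma$. □

**Remark.** The conclusion of (iii) is false for algorithms that can only evaluate $h$, since local search on the cube then needs exponentially many evaluations, even with randomization [2]. For circuits, its failure is a complexity assumption.

**Corollary 5.1.** *Let $f$ be the median of $f_1,\dots,f_m$, defined for even $m$ as the mean of the two middle values. Problem LOCAL is solvable in polynomial time for odd $m$ and is PLS-complete for even $m$.*

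*Proof.* For odd $m$ we have $p=0$, and Theorem 3.2 applies. For even $m$ we have $p=m/2$ and $q=p+1$, and the proof of Theorem 5.1(ii) can be carried out with an even $m$. □

## 6 Final remarks

The relation with minimax problems suggested in [5] leads to an efficient local method for convex OVO with regular data. A linear number of minimax problems yields an exact local minimizer that is no worse than the starting point. Our classification shows that this property is exceptional among order-value criteria that discard many outliers. For a quantile at a fixed level in $(0,1)$, giving any fixed positive weight to an adjacent order value makes the problem PLS-complete. The convention used to define an empirical quantile therefore changes the worst-case complexity of minimizing it.

The hardness theorem uses a polytope of unbounded dimension and the requirement that the output be no worse than the starting point. We have not proved it without that requirement, nor for the special structure of unconstrained regression residuals. Coefficient vectors that give weight to the largest values are covered by Theorem 3.2 and Lemma 5.1, but not by the hardness theorem. They include all convex criteria of the form (1), and their complete classification is left open.
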